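# On Counting Queries under Keys and Unary Independence Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keys and unary independence atoms interact differently over finite and infinite relations, and their finite implication problem has no $k$-ary axiomatization. We show that they can nevertheless be exploited completely in the task that motivated their study, the rewriting of queries that count and eliminate duplicates. We consider constant-free conjunctive queries with grouping and one `COUNT` or `COUNT DISTINCT` aggregate. The constraints are keys of any size together with unary, or more generally mutual, independence atoms. Once the constraints have been closed by linear programming, six rewriting rules yield a complete test for equivalence over finite databases, and the problem is NP-complete. We also prove that finite containment under set semantics coincides with general containment under the closed constraints. With non-unary independence atoms, both finite problems are undecidable for a fixed set of constraints on six attributes.

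## 1 Introduction

A key $k(X)$ forbids two distinct tuples to agree on the attributes in $X$. An independence atom $X\perp Y$ demands that every $X$-value and every $Y$-value of a relation occur together in some tuple. It is *unary* if $X$ and $Y$ are single attributes. Thus keys bound the size of a relation from above, and independence atoms bound it from below. Hannula, Kontinen and Link [11] showed that these bounds can meet along arbitrarily long cycles. As a result, finite and general implication differ for keys and unary atoms, and finite implication has no $k$-ary axiomatization.

Their motivation was the removal of `DISTINCT` from a counting query. Deriving a key, however, is only one way to justify a rewriting. Consider a table EXAM(student, subject, room, slot). Every student is examined in every subject, and every room is used in every slot. No student has two exams in one slot, and no room is used twice for one subject. These are two unary atoms and two keys. On all finite tables that satisfy them, the following queries agree.

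```
Query Q:                          Query Q':
SELECT COUNT(DISTINCT student)    SELECT COUNT(DISTINCT room)
FROM exam                         FROM exam
```

No homomorphism between the queries matches their counted variables. Moreover, the chase with such constraints need not terminate, and it misses their finite consequences. We ask whether all valid rewritings can still be found.

We allow keys of any size, unary independence atoms, and atoms stating that several attributes are mutually independent. We also allow unary inclusion dependencies, possibly cyclic, if each attribute references at most one attribute. Queries are conjunctive and constant-free, and relations are non-empty, as in [12]. In this setting we show:

- Finite containment under set semantics coincides with general containment after a polynomial-time closure of the constraints (Theorem 1).
- Six rewriting rules, an isomorphism test and a linear program characterize the finite equivalence of queries with grouping and `COUNT` or `COUNT DISTINCT` (Theorem 3).
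- Both problems are NP-complete, and equivalence of `COUNT(*)` queries has the complexity of graph isomorphism (Theorems 1 and 4).

Both finite problems become undecidable if atoms $ABC\perp D$ are admitted (Proposition 1).

The first result resembles the theorem of Amarilli and Benedikt [2] for functional and unary inclusion dependencies, which rests on the closure of [8]. Those dependencies never force two unrelated values into a common tuple, whereas independence atoms force this for all pairs. Our finite models include Latin squares and orthogonal arrays of index one. For keys and composite foreign keys, finite query answering is undecidable [17].

Without constraints, equivalence of counting queries was characterized in [4, 5, 6]. The closest result with constraints is due to Cohen [7]. It places the problem in NP for one key per relation and acyclic foreign keys, provided the queries are *key-anchorable*. We need no such condition on the queries, and we do not need the chase to terminate. On the other hand, [7] permits composite foreign keys, which we do not.

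Several of our tools have earlier sources. Lemma 3 adapts Potapov's switching proof that every code embeds in an MDS code [16]. Open and confined configurations go back to Hall [10]. Our rule $\mathcal R5$ parallels the reduction of configuration counts in Steiner triple systems [13]. Counting modulo a prime by means of automorphisms is familiar from homomorphism counting [9]. The main new steps are Lemma 5, which removes unwanted query matches from a finite model, and Lemma 7, which does so while prescribing the exact fixed part of an automorphism.

## 2 Preliminaries

### 2.1 Definitions

A *schema* consists of finitely many *sorts* and finitely many *relation schemata* $R$. Each $R$ is a finite set of attributes, and each attribute has a sort. An *instance* $M$ has disjoint sets $M_s$ of *elements*, one for each sort, and a relation $M_R\subseteq\prod_{A\in R}M_A$ for each $R$. Here $M_A$ is the set belonging to the sort of $A$. Tuples are labelled by their relation schema. We write $t(X)$ and $M_R(X)$ for restriction and projection to $X\subseteq R$.

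We write $P\subseteq M$ if all elements and tuples of $P$ belong to $M$. Homomorphisms and direct products are defined as usual, and an *embedding* is an injective homomorphism. A homomorphism is *over* $P$ if it is the identity on $P$.

### 2.2 Independence Atoms and Keys

For $X\subseteq R$ we consider keys $k(X)$ and *mutual independence atoms* $\bot(X)$, with the following semantics:

- $M\models k(X)$ if the projection $M_R\to\prod_{A\in X}M_A$ is injective.
- $M\models\bot(X)$ if this projection is surjective.

Throughout, $\Sigma$ is a set of such constraints that contains $k(R)$ and $\bot(\emptyset)$ for every $R$. A *model* is an instance that satisfies $\Sigma$ and has no empty sort. Models are closed under direct products. They are also closed under *permuting columns*, that is, applying a separate permutation of $M_A$ in each column $A$.

A set $X\subseteq R$ is a *key* if it contains some $X'$ with $k(X')\in\Sigma$. It is *independent* if it is contained in some $X'$ with $\bot(X')\in\Sigma$. It is a *basis* if it is both. A *configuration* is a finite instance that satisfies all keys.

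Ordinary databases over one common domain are a special case. Suppose we are given keys, unary atoms, and unary inclusion dependencies in which each attribute references at most one attribute.

1. Give every attribute $A$ its own sort, except that attributes on a cycle of inclusions share one. Add $\bot(A)$, so that the sort equals the column.
2. Express $A\perp B$ by $\bot(AB)$ if $A\neq B$. Express $A\perp A$ by a new unary relation schema $R$ on the sort of $A$, with $k(\emptyset)$ and $\bot(R)$.
3. Add a sort $u$ for the common domain. For each other sort $s$, add a *link* schema $\{E,E'\}$ with $k(E)$, $k(E')$ and $\bot(E)$. The sort of $E$ is $s$. The sort of $E'$ is the other sort that $s$ references, or $u$ if there is none.

The links form a tree of injections rooted at $u$. Up to isomorphism, the finite models are therefore the original finite databases, each equipped with a finite superset of its active domain.

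### 2.3 Containment and Equivalence Problems

A *query* is a triple $Q=(C,\bar x,Y)$. The body $C$ is a finite instance, whose elements are called *variables*. The sequence $\bar x$ lists the *grouping* variables, possibly with repetitions. The set $Y$ of *visible* variables contains those in $\bar x$, and the remaining variables are *hidden*. We write $C_Y$ for the subinstance induced by $Y$. Its tuples are *visible*, and the other tuples of $C$ are *hidden*.

The set of *answers* for the group $\bar a$ in $M$ is
$$Q(M,\bar a)=\{h|_Y \;:\; h\colon C\to M\text{ a homomorphism},\ h(\bar x)=\bar a\}.$$
Its cardinality is what `COUNT DISTINCT` returns. If all variables are visible, it is what `COUNT(*)` returns. To translate an ordinary query, give its variables the sort $u$. Then replace each occurrence of a variable in an atom by a fresh hidden variable, joined to the original one by a chain of links.

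Queries are compared only if their grouping sequences have the same sorts. We call $Q$ and $Q'$ *equivalent*, written $Q\equiv Q'$, if
$$|Q(M,\bar a)|=|Q'(M,\bar a)|\quad\text{for all finite models }M\text{ and all }\bar a.$$
The *containment* $Q\sqsubseteq Q_1\cup\dots\cup Q_n$ holds in $M$ if $Q(M,\bar a)\ne\emptyset$ always implies $Q_i(M,\bar a)\neq\emptyset$ for some $i$. The *finite* containment problem asks this of all finite models, and the *general* problem asks it of all models. The schema and $\Sigma$ are part of the input.

## 3 The Finite Containment Problem

In Subsect. 3.1 we close $\Sigma$ under cardinality arguments. In Subsects. 3.2 and 3.3 we show that finiteness has no further effect on containment.

### 3.1 Closure under Counting

Take a real variable $w_s$ for each sort and $v_R$ for each relation schema. Let $w(X)$ be the sum, over the attributes in $X$, of the variables of their sorts. Let $W$ be the cone defined by
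$$w_s\geq0,\qquad w(X)\le v_R\ \text{ for }\bot(X)\in\Sigma,\qquad w(X)\geq v_R\ \text{ for }k(X)\in\Sigma,$$
where $X\subseteq R$. Every finite model gives a point of $W$, namely $w_s=\log|M_s|$ and $v_R=\log|M_R|$.

A constraint is *tight* if its inequality is an equality on all of $W$. A sort $s$ is *null* if $w_s=0$ on all of $W$. To form the closure $\Sigma^*$, add both $k(X)$ and $\bot(X)$ for each tight constraint on $X$. Then delete the null sorts and their attributes. Variables of null sorts are likewise deleted from queries.

We call a set of constraints *balanced* if its cone has an integer point such that all $w_s$ are positive, and a key or independent set $X\subseteq R$ satisfies $w(X)=v_R$ only if it is a basis.

**Lemma 1.** *The set $\Sigma^*$ is balanced and computable in polynomial time. The finite models of $\Sigma$ are those of $\Sigma^*$, with every null sort restored as a singleton.*

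*Proof.* Each test for tightness or nullity is a linear program. In a finite model of $\Sigma$, null sorts are singletons. A tight constraint on $X$ gives $|M_R|=\prod_{A\in X}|M_A|$, so the projection to $X$ is injective exactly when it is surjective. This proves the last claim.

For each inequality that is not always an equality, choose an integer point of $W$ where it is strict, and add these points. At the sum, all remaining sorts have positive weight. Suppose that $X\subseteq X'$, that $\bot(X')\in\Sigma^*$, and that $w(X)=v_R$. Then $X=X'$ and the constraint is tight, so $X$ is a basis. Keys are treated in the same way. ∎

**Theorem 1.** *Let $\Sigma$ consist of keys and mutual independence atoms. A containment $Q\sqsubseteq Q_1\cup\dots\cup Q_n$ holds in all finite models of $\Sigma$ if and only if it holds in all models of $\Sigma^*$. The finite containment problem is NP-complete.*

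By Lemma 1, **we assume from now on that $\Sigma$ is balanced.**

### 3.2 Construction of Finite Models

A finite model $L$ is *linear* over a field $\mathbb F$ if each $L_s$ is a vector space and each $L_R$ is a subspace of $\prod_{A\in R}L_A$.

Over a large finite field, every integer point $(w,v)\in W$ has a linear model with $\dim L_s=w_s$ and $\dim L_R=v_R$. Indeed, let $L_R$ be the row space of a $v_R\times w(R)$ Vandermonde matrix. The columns belonging to $X$ have rank $\min(w(X),v_R)$, so all constraints hold. We call this the *Vandermonde model* of $(w,v)$.

**Lemma 2.** *Over every sufficiently large finite field there is a linear model $L$, with all $L_s\neq0$, such that for all $S\subseteq R$:*

(a) *If $S$ is not a key, then some non-zero tuple of $L_R$ vanishes on $S$.*

(b) *If $S$ is not independent, then there are non-zero linear functionals $\lambda_A$ on $L_A$, for $A\in S$, with $\sum_{A\in S}\lambda_A(t(A))=0$ for all $t\in L_R$.*

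*Proof.* Let $(w,v)$ witness that $\Sigma$ is balanced. For each single requirement we change one relation $L_R$ of the Vandermonde model. The product of the Vandermonde model with all these variants then meets all requirements.

Let $J$ be the set of the $w(R)$ coordinates of $R$. For $d\geq1$ and $J_0\subseteq J$ there is a matrix with $d$ rows and column set $J$ such that:

- the first row vanishes exactly on $J_0$;
- a column set $I$ has rank $\min(|I|,d-1)$ if $I\subseteq J_0$, and rank $\min(|I|,d)$ otherwise.

To obtain it, put the columns in $J_0$ in general position in the hyperplane $x_1=0$. Choose each further column outside this hyperplane and outside all proper subspaces spanned by earlier columns.

For (a), let $d=v_R$, let $J_0$ consist of the coordinates of $S$, and let $L_R$ be the row space. Here $d\geq 1$, since otherwise $\emptyset$ is a basis and $S$ is a key. No key is contained in $S$, so the columns of a key have rank $d$. An independent subset of $S$ is not a basis and has weight at most $d-1$. Hence the columns of every independent set are linearly independent. Thus $\Sigma$ holds, and the first row is the required tuple.

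For (b), let $d=w(R)-v_R$, let $J_0$ consist of the coordinates outside $S$, and let $L_R$ be the null space. Here $d\geq1$, since otherwise $R$ is a basis and $S$ is independent. No independent set contains $S$, so the columns outside an independent set have rank $d$. There are at most $d$ columns outside a key, and at most $d-1$ if the key contains $S$, so these columns are linearly independent. Thus $\Sigma$ holds, and the first row gives the functionals. ∎

Next we recall a generalized direct product, cf. [16]. Let $M$ be an instance and let $Z_s$ be a set for each sort. For each tuple $f\in M_R$ let $K_f\subseteq\prod_{A\in R}Z_A$. The instance $M[K_f]$ has the sorts $M_s\times Z_s$ and the tuples
$$(f,t)=\big((f(A),t(A))\big)_{A\in R},\qquad f\in M_R,\ t\in K_f.$$
If a constraint on $R$ holds in $M$ and in every $K_f$ with $f\in M_R$, then it holds in $M[K_f]$.

**Lemma 3.** *Let $L$ be as in Lemma 2. Every configuration $P$ embeds in a finite model that has the same elements as some power $L^n$.*

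*Proof.* Take $n$ large and treat each $R$ separately. Let $\omega_1,\dots,\omega_n$ list, possibly with repetitions, all families of maps $P_A\to L_A$ indexed by $A\in R$. For $f\in P_R$ put $I_f=\{i:\omega_i(f)\in L_R\}$ and
$$U_f=\{x\in L_R^n: x_i=\omega_i(f)\text{ for }i\in I_f\},$$
$$U'_f=\{x: x_i=\omega_i(f)\text{ for }i\in I_f,\ \ x_i\in\omega_i(f)+L_R\text{ for }i\notin I_f\}.$$
Remove all $U_f$ from $L_R^n$ and insert all $U'_f$. The sets $U_f$ and $U'_f$ have the same projection to every independent set, so the independence atoms are preserved.

Let $X$ be a key. It holds within each $U'_f$. A tuple of $L_R^n$ that agrees on $X$ with a member of $U'_f$ lies in $U_f$ and has been removed. Finally, let $f\neq g$. The attributes on which $f$ and $g$ agree do not form a key. By Lemma 2(a), some $i$ has $\omega_i(f)=0$ and $0\neq\omega_i(g)\in L_R$. Members of $U'_f$ and $U'_g$ differ on $X$ in this coordinate. So $k(X)$ holds.

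The new relation contains $(\omega_i(f))_{i\le n}$ for every $f\in P_R$. In each column $A$, the maps $\omega_i$ together define an injection $P_A\to L_A^n$. By permuting columns we make all injections for one sort equal to one fixed injection, across all $R$. ∎

### 3.3 Removal of Unwanted Matches

Let $P$ be an instance or a set of elements, let $F$ be a set of tuples, and let $f\in F$. An attribute $A$ of $f$ is *bound* if $f(A)$ is an element of $P$, or if $f(A)=g(B)$ for some $g\in F$ with $(g,B)\neq(f,A)$. We write $\mathrm{bd}(f;P,F)$ for the set of bound attributes.

Let $P\subseteq D$ be finite instances. A non-empty set $F$ of tuples of $D$ outside $P$ is *confined* over $P$ if no $\mathrm{bd}(f;P,F)$ with $f\in F$ is independent. If there is no confined set, then $D$ is an *open extension* of $P$. We do not require $D$ to satisfy the keys.

Equivalently, $D$ is open over $P$ if its tuples outside $P$ can be removed one at a time, each having an independent set of bound attributes at the time of its removal. This can be tested greedily in polynomial time.

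**Lemma 4.** *Let $D$ be open over $P$, and let $h\colon P\to N$ be a homomorphism.*

(a) *If $N$ is a model, finite or not, then $h$ extends to $D\to N$.*

(b) *If $N$ is a finite instance, then $h$ extends to a homomorphism from $D$ to an open extension of $N$.*

*Proof.* (a) We use induction on the number of tuples outside $P$. If there are none, it suffices that no sort of $N$ is empty. Otherwise remove a tuple whose bound attributes are independent, together with its unbound values, and extend $h$ to the rest. Independence provides a tuple of $N$ with the required bound values. The unbound values are distinct and occur nowhere else, so they can be mapped accordingly.

(b) Map the elements outside $P$ to distinct fresh elements, and take $N\cup h(D)$. Given a confined set over $N$, choose one preimage of each member. These preimages have the same bound attributes as their images, so they are confined over $P$. This is impossible. ∎

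For later use, we carry a symmetry through the next construction. Let $G=\langle\gamma\rangle$ be cyclic of order $p$, where $p$ is a prime or $1$. A *$G$-pair* $(M,P)$ is a finite model $M$ on which $G$ acts by automorphisms, with an invariant subinstance $P$, such that the action is free on the elements and on the tuples outside $P$. For $p=1$ this only says that $P\subseteq M$.

**Lemma 5.** *For every $G$-pair $(M,P)$ there are a $G$-pair $(M',P)$ and a homomorphism $\pi\colon M'\to M$ over $P$ with the following property. If $P\subseteq D\subseteq M'$ and $\pi$ is injective on $D$, then $D$ is open over $P$.*

*Proof.* Take $L$ from Lemma 2, over a field with more than two elements that contains an element $\zeta$ of multiplicative order $p$.

First fix one set $F$ of tuples of $M$ that is confined over $P$, and write $S_f=\mathrm{bd}(f;P,F)$. For large $n$, we will choose for each tuple $f\in M_R$ a relation $K_f$, obtained from $L_R^n$ by permuting columns, such that:

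1. $K_f=L_R^n$ for the tuples $f$ of $P$, and $K_{\gamma f}=\zeta K_f$ for all $f$;
2. no assignment $\sigma$ of vectors to the elements occurring in $F$ vanishes on $P$ and satisfies $\sigma(f)\in K_f$ for all $f\in F$.

We begin with non-zero functionals $\mu_{f,A}$ on $L_A^n$, for $f\in F$ and $A\in S_f$. Within each sort, reserve linearly independent functionals, one for each pair $(f,A)$ with $f(A)\in P$ and one, called $\ell_a$, for each element $a\notin P$.

If $f(A)\in P$, let $\mu_{f,A}$ be the functional reserved for this pair. An element $a\notin P$ that occurs at a bound attribute has at least two occurrences in $F$, all of them bound. To these occurrences assign non-zero multiples of $\ell_a$ with sum zero. Then
$$\sum_{f\in F,\ A\in S_f,\ f(A)=a}\mu_{f,A}=0\qquad\text{for every }a\notin P.\tag{1}$$
Moreover, for each attribute $A$ and each orbit $O$, the functionals $\mu_{f,A}$ with $f\in F\cap O$ and $A\in S_f$ are linearly independent. The reason is that, by freeness, distinct tuples of an orbit cannot share an $A$-value outside $P$.

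Put $\phi_f(t)=\sum_{A\in S_f}\mu_{f,A}(t(A))$. Each $S_f$ is non-empty, since $\emptyset$ is independent. Hence the forms $\phi_f$ with $f\in F\cap O$ are also linearly independent.

Fix $f_0\in F$. Let $O$ be an orbit of tuples outside $P$, with representative $f\in M_R$. For each $i\in\{1,\dots,p\}$ with $\gamma^if\in F$, apply Lemma 2(b) to $S_{\gamma^if}$ in the $i$th factor of $L^n$. This gives functionals $\lambda^i_A$, which for fixed $A$ are linearly independent. So there are linear automorphisms $\theta_A$ of $L_A^n$ with $\mu_{\gamma^if,A}\circ\theta_A=\lambda_A^i$ whenever both sides are defined. All $\phi_g$ with $g\in F\cap O$ then vanish on $\theta(L_R^n)$.

Choose a vector $b$ such that, for $g\in F\cap O$, the value $\phi_g(b)$ is $1$ if $g=f_0$ and $0$ otherwise. Define
$$K_{\gamma^if}=\zeta^i\big(\theta(L_R^n)+b\big).$$
With $K_f=L_R^n$ on $P$, item 1 holds. For each $g\in F$, the form $\phi_g$ is constant on $K_g$, and the constant is non-zero exactly for $g=f_0$. An assignment $\sigma$ as in item 2 would therefore give $\sum_{g\in F}\phi_g(\sigma(g))\neq0$. But this sum is zero, by (1) and because $\sigma$ vanishes on $P$. So item 2 holds.

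Now carry this out for every confined set $F$ of $M$, and let $K_f$ be the direct product of all the relations obtained for $f$. Put $M'=M[K_f]$, let $\pi$ be the first projection, and identify $P$ with $P\times\{0\}$. The action $\gamma(a,u)=(\gamma a,\zeta u)$ makes $(M',P)$ a $G$-pair.

Suppose that $\pi$ is injective on $D\supseteq P$ and that $D$ contains a confined set. Its image $F$ is confined in $M$. The second coordinates of its elements, in the factor belonging to $F$, contradict item 2. ∎

**Lemma 6.** *For every $G$-pair $(M,P)$ and every $m$ there are a $G$-pair $(M',P)$ and a homomorphism $\pi\colon M'\to M$ over $P$ with the following property. If $E\subseteq M'$ has at most $m$ elements, then $\pi|_{P\cup E}$ factors through a homomorphism $\rho\colon P\cup E\to D$ over $P$, where $D$ is open over $P$.*

*Proof.* Iterating Lemma 5 gives $M=M_0\leftarrow M_1\leftarrow\dots\leftarrow M_{m+1}=M'$. Let $D_i$ be the image of $P\cup E$ in $M_i$. The number of elements of $D_i$ outside $P$ is non-decreasing in $i$ and at most $m$. So some map $D_{i+1}\to D_i$ is injective, and then $D_{i+1}$ is open over $P$. ∎

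*Proof of Theorem 1.* Let $Q=(C,\bar x,Y)$ and $Q_i=(C_i,\bar x_i,Y_i)$. After merging tuples that agree on a key, we may assume that $C$ is a configuration. Embed it in a finite model by Lemma 3. Apply Lemma 6 with trivial $G$, with $P=C$, and with $m$ bounding the sizes of all $C_i$.

If the containment holds in the resulting finite model, then some $C_i$ maps into it with $\bar x_i\mapsto\bar x$. Composing with $\rho$ gives a homomorphism $g$ from $C_i$ to an open extension of $C$, with $g(\bar x_i)=\bar x$. By Lemma 4(a), such a $g$ makes the containment true in all models. This proves the first claim.

The instance $C\cup g(C_i)$ is itself open over $C$, so $g$ is a certificate that can be checked in polynomial time. The problem is NP-hard even without constraints [3]. ∎

## 4 The Finite Equivalence Problem

In Subsect. 4.1 we present the rewriting rules, and in Subsect. 4.2 we prove their completeness. Subsect. 4.3 treats complexity and the limits of decidability.

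### 4.1 The Rewriting Rules

Call $S\subseteq R$ *uniform* if it is empty or contained in a basis. In a finite model, each $S$-value then occurs in exactly $|M_R|/\prod_{A\in S}|M_A|$ tuples. Table 1 lists our rules for a query $(C,\bar x,Y)$. There $F_{\rm h}$ is the set of hidden tuples and $F_{\rm a}$ is the set of all tuples.

| Rule | Condition | Action |
|---|---|---|
| merging, $\mathcal R1$ | Two distinct tuples agree on a key. | Identify their values attribute by attribute. A merged variable is visible if one of its parts is. |
| determination, $\mathcal R2$ | A hidden tuple has only visible values on some key. | Make all its values visible. |
| independence, $\mathcal R3$ | A hidden tuple $f$ has independent $\mathrm{bd}(f;Y,F_{\rm h})$, or a hidden variable occurs in no tuple. | Delete that tuple or variable. |
| folding, $\mathcal R4$ | $g$ is a non-injective homomorphism over $Y$ from $C$ to an open extension of $C$. | Replace $C$ by $g(C)$. |
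| tuple counting, $\mathcal R5$ | A visible tuple $f\in C_R$ has uniform $S=\mathrm{bd}(f;\bar x,F_{\rm a})$. | Delete $f$ and its unbound values. Record the factor $\lvert M_R\rvert/\prod_{A\in S}\lvert M_A\rvert$. |
| value counting, $\mathcal R6$ | A visible variable of sort $s$ occurs neither in $\bar x$ nor in a tuple. | Delete it. Record the factor $\lvert M_s\rvert$. |

**Table 1.** Rewriting rules for counting queries

**Theorem 2.** *In every finite model, $\mathcal R1$–$\mathcal R4$ preserve the number of answers, and $\mathcal R5$ and $\mathcal R6$ divide it by the recorded factor.*

*Proof.* For $\mathcal R1$ and $\mathcal R2$, the key gives a bijection between the old and the new answers. For $\mathcal R3$ and $\mathcal R4$, the answers are unchanged by Lemma 4(a). In $\mathcal R5$ and $\mathcal R6$, the deleted variables are distinct, visible and occur nowhere else. So each new answer has exactly the recorded number of extensions. ∎

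Every rule decreases the sum of the numbers of variables, hidden variables and tuples. A query is *reduced* if none of $\mathcal R1$–$\mathcal R4$ applies. Applying $\mathcal R5$ and $\mathcal R6$ exhaustively to a reduced query gives its *kernel*. The product of the recorded factors is a monomial $\prod|M_s|^{c_s}\prod|M_R|^{c_R}$. We call the linear form $\sum c_sw_s+\sum c_Rv_R$ its *exponent*.

A query is *padded* if it has a grouping variable of every sort and, in every relation, a tuple consisting of grouping variables. Adding the same fresh grouping variables and tuples on them to two queries does not affect their equivalence, since sorts and relations are non-empty. The rules $\mathcal R1$–$\mathcal R4$ keep a query padded. Isomorphisms of queries must respect $\bar x$ and $Y$.

**Theorem 3.** *Let $\Sigma$ be a balanced set of keys and mutual independence atoms, and let $Q$ and $Q'$ be padded and reduced. Then $Q\equiv Q'$ if and only if their kernels are isomorphic and their exponents agree on $W$.*

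### 4.2 Completeness of the Rules

We prove Theorem 3 through four lemmata. The first two show that equivalent queries have answers that determine each other. The last two recover the kernel from this information.

A subinstance $T\subseteq N$ is *closed* if it contains every tuple of $N$ whose values on some key are elements of $T$. Since $R$ is a key, closed subinstances are induced. We use the following immediate facts.

- Intersections and homomorphic preimages of closed subinstances are closed. In particular, every set $Y$ of elements has a closure $\mathrm{cl}(Y)$.
- Two homomorphisms into an instance satisfying the keys agree on a closed subinstance.
- If $T$ is closed in a configuration $N$, then a finite union of copies of $N$ that pairwise intersect in $T$ is a configuration.

Let $\Sigma_0$ consist of the keys of $\Sigma$, the atoms $\bot(\emptyset)$, and the atoms $\bot(B)$ for all bases $B$. It is balanced by the same point as $\Sigma$, so Section 3 applies to it. Its independent sets are the uniform sets. A closed subinstance of a $\Sigma_0$-model is again a $\Sigma_0$-model, provided none of its sorts or relations is empty.

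**Lemma 7.** *Let $N$ be a configuration, let $T\subseteq N$ be closed and a $\Sigma_0$-model, let $p$ be an odd prime, and let $m\in\mathbb N$. There is a finite model $M\supseteq N$ with an automorphism $\gamma$ such that $\gamma^p=\mathrm{id}$ and:*

(a) *The fixed elements of $\gamma$ are exactly those of $T$, and $T$ is closed in $M$.*

(b) *If $E\subseteq M$ has at most $m$ elements, then $N\cup E$ has a homomorphism over $N$ to an open extension of $N$.*

*Proof.* Let $P$ be the union of $p$ copies of $N$ that pairwise intersect in $T$, and let $\gamma$ permute them cyclically. Take $L$ from Lemma 2, over a field with an element $\zeta$ of order $p$. We extend $P$ and $\gamma$ in three steps. After each step, the fixed elements and fixed tuples are exactly those of $T$.

*Step 1: the bases.* By Lemma 3, $N$ embeds in a model $K$ on the elements of a power $\Lambda$ of $L$. Let $\gamma$ act on $T\times\Lambda\times\Lambda$ by
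$$\gamma(a,u,u')=(a,\zeta u,\zeta^2u').$$
Identify $T$ with the fixed part $T\times\{0\}\times\{0\}$. For $i$ modulo $p$, the equation $u'=\zeta^iu$ defines a closed subinstance $U_i$. We have $\gamma U_i=U_{i+1}$, and any two of the $U_i$ intersect in $T$.

Permute the columns of $T$ to obtain an instance $T^\circ$ that has a subinstance with one element per sort and one tuple per relation. Then $T^\circ\times K$ is a $\Sigma_0$-model that contains a copy of $N$, and its sorts have the same sizes as those of $U_0$. Transport it to the elements of $U_0$ by a bijection that sends the copy of each $a\in T$ to $a$. Call the result $U'\supseteq N$.

Replace the tuples of each $U_i$ by those of $\gamma^iU'$. The resulting instance contains $P=\bigcup_i\gamma^iN$. In relations that have no basis, keep only the tuples of $P$. This gives a $\gamma$-invariant instance $M_1$.

Let $B$ be a basis. We check that every $B$-value occurs in exactly one tuple of $M_1$.

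- If the value lies in no $U_i$, it keeps its old tuple and gains no other.
- If it lies in exactly one $U_i$, its old tuple belonged to $U_i$ and has been replaced by exactly one new tuple.
- Otherwise it lies in $T$. Then every $\gamma^iU'$ supplies the same tuple, namely that of $T$.

So $M_1$ satisfies $k(B)$ and $\bot(B)$. It also follows that all its fixed tuples belong to $T$.

*Step 2: the other independent sets.* For large $n$ we form $M_2=L^n[K_\ell]$, where the $K_\ell$ are relations on the elements of $M_1$. For the zero tuple of $L_R^n$ put $K_0=(M_1)_R$. From each orbit of non-zero tuples under multiplication by $\zeta$, choose a representative $\ell$. Obtain $K_\ell$ from $(M_1)_R$ by independent uniformly random permutations of the columns, and put $K_{\zeta^i\ell}=\gamma^iK_\ell$. Let $\gamma(u,a)=(\zeta u,\gamma a)$, and identify $M_1$ with $\{0\}\times M_1$. The constraints on bases are preserved.

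Let $X$ be independent but not a key. By Lemma 2(a), each $X$-value of $L^n$ occurs in at least $2^n$ tuples. These meet at least $(2^n-1)/p$ non-zero orbits. For $\ell\neq0$, a given $X$-value over $M_1$ lies in $K_\ell(X)$ with probability at least some $\varepsilon>0$ that does not depend on $n$. Hence the expected number of values missing from $M_2$, summed over all such $X$, is at most
$$2^{O(n)}(1-\varepsilon)^{(2^n-1)/p}.$$
This tends to zero, so some choice of $M_2$ satisfies all independence atoms.

*Step 3: the other keys.* For a new large $n$ we form $M_3=M_2[L_R^n+b_f]$. Put $b_f=0$ for the tuples $f$ of $P$. From each orbit of the remaining tuples choose a representative $f$. Choose $b_f\in\prod_{A\in R}L_A^n$ independently and uniformly at random, and put $b_{\gamma^if}=\zeta^ib_f$. Let $\gamma(a,u)=(\gamma a,\zeta u)$, and identify $P$ with $P\times\{0\}$. All constraints obtained so far are preserved.

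Let $X$ be a key that is not independent. A violation of $k(X)$ requires distinct tuples $f,g$ of $M_2$ that agree on $X$ and satisfy $(b_f-b_g)(X)\in L_R^n(X)$. They are not both in $P$, since $P$ is a configuration. So $b_f-b_g$ is uniformly distributed. This holds also when $g=\gamma^if$, because then $\zeta^i\neq1$. By Lemma 2(b), $L_R(X)$ is a proper subspace, so the event has probability at most $2^{-n}$. The number of events does not depend on $n$. Thus some choice of $M_3$ is a model.

Since $p$ is prime, $(M_3,P)$ is a $G$-pair. Let $M$ be the model that Lemma 6 provides for it. The fixed elements and tuples of $M$ lie in $P$, and hence in $T$. A tuple whose values on a key lie in $T$ must be fixed, so $T$ is closed. This proves (a). For (b), apply Lemma 4(b) to the map $P\to N$ that folds the copies together, and compose with $\rho$. ∎

**Lemma 8.** *Let $Q\equiv Q'$ be padded, with visible sets $Y$ and $Y'$, and let $N$ be a finite model. For every $h\in Q(N,\bar a)$ there is $h'\in Q'(N,\bar a)$ with $\mathrm{cl}(h(Y))=\mathrm{cl}(h'(Y'))$.*

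*Proof.* For closed $T\subseteq N$, let $n(T)$ and $n'(T)$ count the members of $Q(N,\bar a)$ and $Q'(N,\bar a)$ whose range lies in $T$. We claim that $n(T)=n'(T)$.

If $T$ does not contain $\bar a$, both numbers are zero. Otherwise $T$ is a $\Sigma_0$-model, because $Q$ is padded and has an answer for $\bar a$. Apply Lemma 7 with an odd prime $p>n(T)+n'(T)$ and with $m$ bounding the sizes of both queries.

The automorphism $\gamma$ permutes $Q(M,\bar a)$, and it fixes exactly the answers with range in $T$. By Lemmata 7(b) and 4(a), a match in $M$ can be mapped into $N$ without moving elements of $N$. So there are exactly $n(T)$ fixed answers. The same applies to $Q'$. Therefore
$$n(T)\equiv|Q(M,\bar a)|=|Q'(M,\bar a)|\equiv n'(T)\pmod p,$$
and the claim follows.

Now $n(T)$ is the sum, over closed $T_1\subseteq T$, of the number of answers whose range has closure $T_1$. The same holds for $n'(T)$. By induction on $T$, both queries have equally many answers with any given closure. ∎

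The remaining lemmata use the following observation about a reduced query $(C,\bar x,Y)$.

> $(\dagger)$ If $g\colon C\to D$ is an embedding, $D$ is open over $P$, and $g(Y)\subseteq P$, then $g$ maps all hidden tuples into $P$.

To see this, let $F$ be the set of those images of hidden tuples that lie outside $P$. If $g(f)\in F$, then $\mathrm{bd}(f;Y,F_{\rm h})\subseteq\mathrm{bd}(g(f);P,F)$. The smaller set is not independent, since $\mathcal R3$ does not apply. So $F$ is confined unless it is empty.

**Lemma 9.** *Let $Q=(C,\bar x,Y)$ be reduced. There are a finite model $N\supseteq C$ and a closed $T\subseteq N$ containing $Y$ such that every homomorphism $C\to N$ over $Y$ is injective and maps no hidden variable into $T$.*

*Proof.* As $\mathcal R1$ and $\mathcal R2$ do not apply, $C$ is a configuration and $C_Y$ is closed in it. By Lemma 3, the union of two copies of $C$ that intersect in $C_Y$ embeds in a finite model $K$. The two copies together embed $C$ in $K\times K$. The diagonal $\Delta$ of $K\times K$ is closed, and a variable lies in $\Delta$ exactly if it is visible.

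Apply Lemma 6 with trivial $G$, with $P=C$, and with $m$ the number of variables. This gives $\pi\colon N\to K\times K$. Put $T=\pi^{-1}(\Delta)$.

Let $g\colon C\to N$ be a homomorphism over $Y$, and take $\rho$ for $E=g(C)$. Since $\mathcal R4$ does not apply, $\rho g$ is injective, and hence so is $g$. By $(\dagger)$, $\rho g$ maps hidden tuples into $C$. Every hidden variable $z$ occurs in such a tuple, so $\rho g(z)$ is a variable of $C$. It is hidden, because $\rho g$ is injective and fixes $Y$. Thus $\pi g(z)=\rho g(z)\notin\Delta$. ∎

Call a set $F$ of tuples of a reduced query *stable* if it contains all hidden tuples and no visible $f\in F$ has uniform $\mathrm{bd}(f;\bar x,F)$. The tuples of the kernel form a stable set. They include every stable set, since $\mathcal R5$ cannot delete a first member of such a set. The variables of the kernel are those that occur in $\bar x$ or in its tuples.

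**Lemma 10.** *Let $Q=(C,\bar x,Y)$ and $Q'=(C',\bar x',Y')$ be padded, reduced and equivalent. The kernel of $Q$ has an embedding into the kernel of $Q'$ that maps $\bar x$ to $\bar x'$, visible variables to visible ones, and hidden variables to hidden ones.*

*Proof.* Take $N$ and $T$ for $Q$ from Lemma 9. Let $\mathcal H$ be the set of homomorphisms $h\colon C'\to N$ with $h(\bar x')=\bar x$. It is non-empty because $Q\equiv Q'$. Its members together form a homomorphism $\eta\colon C'\to N^{\mathcal H}$. Write $V=C'_{Y'}$.

*Step 1: a model for $Q'$.* Embed $V$ in a finite model $K$, and hence, using $\eta$, in $K\times N^{\mathcal H}$. Apply Lemma 6 for $\Sigma_0$, with trivial $G$, with $P=V$ and with $m=|Y|$. Let $T'$ be the closure of $Y'$ in the resulting $\Sigma_0$-model. As $Q'$ is padded, $T'$ is a $\Sigma_0$-model. We obtain a homomorphism $\pi\colon T'\to N^{\mathcal H}$ that extends $\eta|_V$ and has the following property.

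> $(\ddagger)$ If $E\subseteq T'$ has at most $|Y|$ elements, then $\pi|_{V\cup E}$ factors through a homomorphism $\rho$ over $V$ into an extension of $V$ that is open with respect to $\Sigma_0$.

Let $P$ be the union of $T'$ and $C'$, intersecting in $V$. Since $\mathcal R1$ and $\mathcal R2$ do not apply to $Q'$, $P$ is a configuration and $T'$ is closed in it. Apply Lemma 7 to $T'\subseteq P$, with $p=3$ and with $m$ the number of variables of $C$. This gives a finite model $M\supseteq P$ in which $\mathrm{cl}(Y')=T'$.

The identity on $Y'$ belongs to $Q'(M,\bar x')$. By Lemma 8 there is a homomorphism $g\colon C\to M$ with $g(\bar x)=\bar x'$ and $\mathrm{cl}(g(Y))=T'$. In particular $g(C_Y)\subseteq T'$. By Lemma 7(b) we may change $g$ on the hidden variables so that it maps $C$ into an open extension $D$ of $P$.

*Step 2: the hidden tuples.* Each $h\in\mathcal H$ extends to $P$ by the corresponding coordinate of $\pi$. By Lemma 4(a) it extends further to some $\tilde h\colon D\to N$.

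Both $Y'$ and $g(Y)$ have closure $T'$. So two maps $\tilde h_1$ and $\tilde h_2$ agree on $Y'$ exactly if they agree on $g(Y)$. Hence
$$h|_{Y'}\longmapsto(\tilde hg)|_Y$$
is a well-defined injection $Q'(N,\bar x)\to Q(N,\bar x)$. These sets have the same finite size, so the injection is onto. Fix $h$ such that $\tilde hg$ is the identity on $Y$.

By Lemma 9, $\tilde hg$ is injective and maps no hidden variable into $T$. The preimage of $T$ in $T'$ is closed and contains $g(Y)$, so $\tilde h(T')\subseteq T$. It follows that $g$ is injective and maps no hidden variable into $T'$.

By $(\dagger)$, $g$ maps the hidden tuples into $P$. Each image has a value outside $T'$, so it is a hidden tuple of $C'$. Consequently hidden variables go to hidden variables, and visible variables that occur in hidden tuples go into $Y'$.

*Step 3: the visible tuples.* Take $\rho$ from $(\ddagger)$ for $E=g(C_Y)$, with the new elements of its target chosen outside $C'$. On $V\cup E$, the map $\tilde h$ is a coordinate of $\pi$, so it factors through $\rho$. Therefore $\rho g$ is injective on $Y$.

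Define $e$ to be $\rho g$ on $Y$ and $g$ on the hidden variables. Then $e$ is injective, and it agrees with $g$ on $\bar x$ and on all hidden tuples.

Let $F$ be the set of those $e$-images of visible kernel tuples that lie outside $V$. Let $e(f)\in F$, and let $A$ be a bound attribute of $f$ in the kernel. If $f(A)$ occurs in $\bar x$ or in a hidden tuple, its image is in $V$. Otherwise $f(A)$ has a second occurrence in a visible kernel tuple, whose image lies in $V$ or in $F$. In all cases $A\in\mathrm{bd}(e(f);V,F)$. So this set is not uniform. Thus $F$ would be confined with respect to $\Sigma_0$ if it were non-empty, contrary to $(\ddagger)$.

Hence $e$ embeds the kernel of $Q$ in $C'$. The images of its tuples, together with all hidden tuples of $C'$, form a stable set. They therefore lie in the kernel of $Q'$. ∎

*Proof of Theorem 3.* If the exponents agree on $W$, then the two monomials agree on every finite model. So the condition is sufficient by Theorem 2.

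Conversely, let $Q\equiv Q'$. Lemma 10 applies in both directions, so the kernels have equally many variables and tuples, and its embedding is an isomorphism. Take an integer point of $W$ and its Vandermonde model. For the group $\bar a=\bar 0$, the zero map is an answer to the common kernel. By Theorem 2 the two monomials then have the same value in this model, so the exponents agree at the chosen point. The integer points generate the rational cone $W$. ∎

### 4.3 Complexity and Undecidability

**Theorem 4.** *Finite equivalence of counting queries under keys and mutual independence atoms is NP-complete. For queries without hidden variables it is polynomial-time equivalent to graph isomorphism.*

*Proof.* Compute $\Sigma^*$ and pad the queries. Guess a sequence of rule applications for each query and an isomorphism between the results. Then test by linear programming that the difference of the exponents vanishes on $W$. The sequences have linear length. An application of $\mathcal R4$ is certified by $g$ and the openness of $C\cup g(C)$. Uniformity is easy to test, because in a balanced set every basis is listed explicitly. The procedure is sound by Theorem 2 and complete by Theorem 3.

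If only the grouping variables are visible, the problem is set equivalence, which is NP-hard [3]. If no variable is hidden, then $\mathcal R2$–$\mathcal R4$ never apply, so everything except the isomorphism test takes polynomial time. Without constraints, such queries are equivalent exactly if they are isomorphic [4], which gives the reverse reduction. ∎

The second statement covers ordinary `COUNT(*)` queries, since $\mathcal R2$ makes the auxiliary variables of their translation visible.

**Corollary 1.** *Under keys and mutual independence atoms, it is decidable whether an integer polynomial in the counts $|Q_1(M,\bar a)|,\dots,|Q_n(M,\bar a)|$ vanishes for all finite models $M$ and all $\bar a$. Equivalence is also decidable for counts of answer sets built from queries with common visible variables by union, intersection and difference.*

*Proof.* A product of counts is the count of the query obtained by gluing the bodies along their grouping sequences. An intersection is obtained by gluing along the visible variables. By inclusion–exclusion, both problems therefore ask whether a linear combination of counts vanishes.

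Each count is multiplicative on direct products of pairs $(M,\bar a)$ and equals $1$ on the one-point model. By Dedekind's lemma, distinct such functions are linearly independent (cf. [5] for the case without constraints). So the combination vanishes exactly if its coefficients sum to zero within each class of equivalent queries. Theorem 4 determines these classes. ∎

The restriction on the independence atoms cannot be dropped. The following argument uses the group configuration known from partition representations of matroids [14, 15].

**Proposition 1.** *There is a fixed set of keys and atoms of the form $ABC\perp D$, on one relation with six attributes, under which finite containment and finite equivalence are undecidable.*

*Proof.* The attributes are the edges $E_{ij}$ of the complete graph on $\{1,2,3,4\}$. Every spanning tree is a key. For every triangle $X$ and every edge $E\notin X$ we require $X\perp E$. Each finite group gives such a relation, consisting of the tuples $(g_i^{-1}g_j)_{i<j}$.

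Conversely, take a non-empty finite relation satisfying the constraints. The atoms imply that the edges of each spanning tree are mutually independent. Suppose $t$ and $t'$ agree on two edges of a triangle $X$. Some tuple agrees with $t'$ on $X$ and with $t$ on an edge outside $X$. By a key this tuple is $t$, so $t(X)=t'(X)$.

Thus the projections to the four triangles are quasigroup operations. Computing $E_{14}$ in two ways from the values $x,y,z$ of $E_{12},E_{23},E_{34}$ gives
$$(x\circ_1y)\circ_3z=x\circ_4(y\circ_2z)\quad\text{for all }x,y,z.$$
Four quasigroups satisfying this identity are isotopic to a group [1]. That is, after renaming values in each column, the projection to $E_{12}E_{23}E_{13}$ is the multiplication table of a finite group. Any chosen triple $(x_0,y_0,z_0)$ of this table can be renamed to $(1,1,1)$.

Now take a finite system of group equations of the form $gh=k$. Build a query on this projection, starting from the triple $(x_0,y_0,z_0)$. For each unknown $g$ add the triples $(g^1,y_0,g^3)$ and $(x_0,g^2,g^3)$, where $g^1,g^2,g^3$ are three variables. For each equation $gh=k$ add $(g^1,h^2,k^3)$. This query forces $g^3=z_0$ in all finite relations satisfying the constraints exactly if the system forces $g=1$ in all finite groups. The latter problem is undecidable [18].

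Forcing an equality is a containment. A containment of $Q$ in $Q'$ is in turn the set equivalence of $Q$ with the conjunction of $Q$ and $Q'$. ∎

## 5 Conclusion

For keys and unary or mutual independence atoms, one system of linear inequalities accounts for the whole difference between finite and general containment of conjunctive queries. Together with six rewriting rules, it also decides the finite equivalence of their `COUNT` and `COUNT DISTINCT` versions. This is consistent with the non-axiomatizability theorem of [11], because the closure may combine unboundedly many constraints in one step.

Our counterexample databases are very large, and we do not know how small they can be made. We also leave open the equivalence problem for queries with order comparisons, and for schemata in which one attribute references several others.

## References

1. Aczél, J., Belousov, V.D., Hosszú, M.: Generalized associativity and bisymmetry on quasigroups. Acta Math. Acad. Sci. Hungar. 11, 127–136 (1960)
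2. Amarilli, A., Benedikt, M.: Finite open-world query answering with number restrictions. ACM Trans. Comput. Log. 21(4) (2020)
3. Chandra, A.K., Merlin, P.M.: Optimal implementation of conjunctive queries in relational data bases. In: STOC, pp. 77–90 (1977)
4. Chaudhuri, S., Vardi, M.Y.: Optimization of real conjunctive queries. In: PODS, pp. 59–70 (1993)
5. Chen, H., Mengel, S.: Counting answers to existential positive queries: a complexity classification. In: PODS (2016)
6. Cohen, S.: Equivalence of queries that are sensitive to multiplicities. VLDB J. 18(3), 765–785 (2009)
7. Cohen, S.: Few rows tell them apart: equivalence of queries mixing set and bag semantics. arXiv:2609.09978 (2026)
8. Cosmadakis, S.S., Kanellakis, P.C., Vardi, M.Y.: Polynomial-time implication problems for unary inclusion dependencies. J. ACM 37(1), 15–46 (1990)
9. Faben, J., Jerrum, M.: The complexity of parity graph homomorphism: an initial investigation. Theory Comput. 11, 35–57 (2015)
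10. Hall, M.: Projective planes. Trans. Amer. Math. Soc. 54, 229–277 (1943)
11. Hannula, M., Kontinen, J., Link, S.: On independence atoms and keys. arXiv:1404.4468 (2014)
12. Hannula, M., Kontinen, J., Link, S.: On the interaction of functional and inclusion dependencies with independence atoms. arXiv:2101.02466 (2021)
13. Horák, P., Phillips, N., Wallis, W.D., Yucas, J.: Counting frequencies of configurations in Steiner triple systems. Ars Combin. 46, 65–75 (1997)
14. Kühne, L., Yashfe, G.: On entropic and almost multilinear representability of matroids. arXiv:2206.03465 (2022)
15. Matúš, F.: Matroid representations by partitions. Discrete Math. 203, 169–194 (1999)
16. Potapov, V.N.: Embedding in MDS codes and Latin cubes. arXiv:2109.14962 (2021)
17. Rosati, R.: On the finite controllability of conjunctive query answering in databases under open-world assumption. J. Comput. Syst. Sci. 77(3), 572–594 (2011)
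18. Slobodskoi, A.M.: Unsolvability of the universal theory of finite groups. Algebra and Logic 20, 139–156 (1981)
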